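# Asymptotic Directions of Arbitrary Order and Stable Closedness of Sums of Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Using asymptotic directions of arbitrary order, we give a closedness criterion for the sum of two nonempty closed sets in $\mathbb R^k$. It contains the second-order criterion of Hadjisavvas and Luc and the criterion for two asymptotically linear sets. It is necessary and sufficient for the sum to remain closed under all closed enlargements that create no new asymptotic flats. We also prove that closedness of $A+B$ alone implies the criterion for every closed $B$ exactly when $A$ is a Hausdorff limit of finite unions of polyhedra. The stability theorem extends to finitely many sets and their partial sums.

*Keywords:* Higher-order asymptotic directions, asymptotic flats, closedness of sums, polyhedral approximation

*Mathematics Subject Classification:* 49J52, 52A20, 90C26

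## 1. Introduction

Asymptotic directions have long been the main tool for deciding whether a sum of closed sets is closed. The classical answer, due to Debreu [4], Dieudonné [6] and Dedieu [5], says in finite dimensions that $A+B$ is closed when $A$ and $-B$ share no nonzero asymptotic direction. Common directions can be allowed for asymptotically linear sets, also called retractive sets (see [2], [3]). Further conditions were found by Auslender [1] in terms of sequences, by Pataki [14] for convex cones, and by Soltan [16] in terms of asymptotic planes. Hadjisavvas and Luc [9] introduced second-order asymptotic directions, later studied in [8]. Their Theorem 5.2 allows common first-order directions for arbitrary closed sets, provided that the second-order directions differ and a directional closedness condition holds.

Two orders do not tell the whole story. The sequences $(n^3,n^2,n)$ and $(n^3,n^2,-n)$ move apart, but only their third directions reveal it. The theorem of [9] also misses the sum of two opposite half-lines, and it has no converse. Our aim is to find the exact scope of the method. For nonempty closed sets $A,B\subseteq\mathbb R^k$ we consider the condition
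$$R(A;U)+R(B;-U)\subseteq A+B\quad\text{for every chain }U\text{ of positive order},\tag{1}$$
where a chain is a finite orthonormal list of successive directions, and $R(A;U)$ is the union of the flats that $A$ approaches along $U$. We prove that (1) holds if and only if $A'+B'$ is closed for all closed sets $A'\supseteq A$, $B'\supseteq B$ having the same asymptotic flats as $A$ and $B$ along each such chain. A single sum may be closed although (1) fails. We determine all the sets $A$ for which this cannot happen, whatever the closed set $B$.

The description of a divergent sequence by a chain and a flat is not new. It is the canonical representation of points in the astral space of Dudík, Schapire and Telgarsky [7], and the compactness property in Proposition 2.2 below is theirs. Successive directions also occur in facial reduction [11]. The inclusion and the convex case of Proposition 3.2 follow readily from these ideas, and we claim no novelty for them. Our contribution lies in the polyhedral formula of Theorem 3.3, the converse results in Theorems 4.2 and 5.3, and the tests of Section 4.

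Section 2 presents chains and their elementary properties. In Section 3 we form the asymptotic sum of finitely many sets and compute it by means of polyhedra. Section 4 contains the main theorem, together with conditions that are checked on each set separately and that include those of [9]. Section 5 treats the necessity of (1) for a single sum.

## 2. Asymptotic chains

We write $\mathbb B(x,r)$ for a closed Euclidean ball and $d(x,A)$ for the distance from $x$ to $A$. A polyhedron is a finite intersection of closed half-spaces, and a finite union of polyhedra is called *piecewise polyhedral*. Sums of polyhedra are polyhedra ([15], Corollary 19.3.2). Hence finite sums and intersections of piecewise polyhedral sets are piecewise polyhedral, and in particular closed.

The asymptotic cone $R'(A)$ consists of the limits of $t_na_n$ with $a_n\in A$ and $t_n\downarrow0$. For a unit vector $u$, the canonic second-order cone $R^\nu(A;u)$ of [9] consists of the limits of $t_n(a_n/\|a_n\|-u)$ with $a_n\in A$, $t_n\uparrow\infty$ and $t_n/\|a_n\|\to0$.

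**Definition 2.1.** A *chain of order* $p$, $0\le p\le k$, is an orthonormal list $U=(u_1,\dots,u_p)$. Its span is $V(U)$, and $\pi_U$ is the orthogonal projection onto $V(U)^\perp$. A sequence $\{x_n\}$ *follows* $(U,q)$, where $q\in\mathbb R^k$, if
$$\pi_U(x_n-q)\to0,\qquad \langle x_n,u_i\rangle\to+\infty\ \ (i\le p),\qquad \frac{\langle x_n,u_{i+1}\rangle}{\langle x_n,u_i\rangle}\to0\ \ (i<p).$$
We denote by $R(A;U)$ the set of all $q$ such that some sequence in $A$ follows $(U,q)$. If this set is nonempty, $U$ is an *asymptotic chain* of $A$. The sets $q+V(U)$ with $q\in R(A;U)$ are the *asymptotic flats* of $A$ along $U$. They are allowed to meet $A$.

For $r\ge1$ let $W_r(U,q)$ be the polyhedron defined by
$$\|\pi_U(x-q)\|_\infty\le 1/r,\qquad \langle x,u_p\rangle\ge r,\qquad \langle x,u_i\rangle\ge r\langle x,u_{i+1}\rangle\ \ (i<p),$$
only the first inequality being imposed when $p=0$. The nonempty polyhedron
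$$T_r(U,q)=W_r(U,q)\cap(q+V(U))$$
is called a *tail*. We have $W_s(U,q)\subseteq\operatorname{int}W_r(U,q)$ for $s>r$. A sequence follows $(U,q)$ if and only if it lies eventually in each $W_r(U,q)$. Thus any choice of $x_n\in W_n(U,q)$ follows $(U,q)$, and $q\in R(A;U)$ if and only if $A$ meets every $W_r(U,q)$.

Finally, $\sigma(y,U)$ denotes the sign of the first nonzero number among $\langle y,u_1\rangle,\dots,\langle y,u_p\rangle$, and is $0$ if there is none.

**Proposition 2.2.** *The following assertions hold.*

(i) *$R(A;\emptyset)=\operatorname{cl}A$, $R(A;U)+V(U)=R(A;U)$, $R(A\cup B;U)=R(A;U)\cup R(B;U)$ and $R(c-A;-U)=c-R(A;U)$.*

(ii) *If $\{x_n\}$ follows $(U,q)$, then $\langle y,x_n\rangle$ tends to $+\infty$, $-\infty$ or $\langle y,q\rangle$ according as $\sigma(y,U)$ is $1$, $-1$ or $0$. Moreover, the sequence determines $U$ and $q+V(U)$.*

(iii) *If $P$ is a polyhedron and $q\in R(P;U)$, then $P$ contains some tail $T_r(U,q)$.*

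(iv) *For every ultrafilter on $\mathbb R^k$ there is a pair $(U,q)$ such that the ultrafilter contains all the sets $W_r(U,q)$. Every sequence has a subsequence that follows some pair.*

(v) *Let $U$ be an asymptotic chain of $A$ of order $p\ge1$. Then $u_1\in R'(A)$, and $u_2\in R^\nu(A;u_1)$ if $p\ge2$.*

*Proof.* Assertion (i) is immediate. The limits in (ii) are read off from
$$x_n=\sum_i\langle x_n,u_i\rangle u_i+\pi_Uq+o(1).$$
Project $x_n$ onto the orthogonal complement of $u_1,\dots,u_i$. For $i<p$ the projections tend to infinity in the direction $u_{i+1}$, and for $i=p$ they converge to $\pi_Uq$. This gives the uniqueness.

For (iii), let $\langle y,\cdot\rangle\ge\beta$ be one of the inequalities defining $P$. By (ii), either $\sigma(y,U)=1$, or $\sigma(y,U)=0$ and $\langle y,q\rangle\ge\beta$. In both cases any sequence $x_n\in T_n(U,q)$ satisfies the inequality for large $n$. There are finitely many inequalities, so we cannot have $x_n\in T_n(U,q)\setminus P$ for all $n$.

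To prove (iv) we take limits along the ultrafilter. Suppose that a chain $U$ of order $p$ satisfies
$$\langle x,u_i\rangle\to+\infty\ \ (i\le p),\qquad \frac{\langle x,u_{i+1}\rangle}{\langle x,u_i\rangle}\to0\ \ (i<p),\qquad \frac{\|\pi_Ux\|}{\langle x,u_p\rangle}\to0.$$
These requirements are void for the empty chain, with which we start. If $\|\pi_Ux\|$ has a finite limit, then $\pi_Ux$ converges to some $q$ and we are done. Otherwise $\pi_Ux/\|\pi_Ux\|$ converges to a unit vector $u_{p+1}\perp V(U)$, and the requirements hold for $(u_1,\dots,u_{p+1})$. The process stops at some $p\le k$. Given a sequence, apply this to the image of a free ultrafilter on $\mathbb N$. Each $W_j(U,q)$ then contains $x_n$ for infinitely many $n$, and we choose increasing indices with $x_{n_j}\in W_j(U,q)$.

For (v), let $\{a_n\}\subseteq A$ follow $(U,q)$. Clearly $a_n/\|a_n\|\to u_1$. If $p\ge2$, put $\tau_n=\langle a_n,u_2\rangle$. Then $a_n-\langle a_n,u_1\rangle u_1=\tau_nu_2+o(\tau_n)$, and
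$$\|a_n\|-\langle a_n,u_1\rangle=O(\tau_n^2/\|a_n\|)=o(\tau_n).$$
With $t_n=\|a_n\|/\tau_n$ we obtain $t_n\to\infty$, $t_n/\|a_n\|\to0$ and $t_n(a_n/\|a_n\|-u_1)\to u_2$. □

We next single out the chains that can cancel in a sum.

**Definition 2.3.** A family of chains $(U_1,\dots,U_m)$ is *balanced* if every $y$ with $\sigma(y,U_i)\ge0$ for all $i$ satisfies $\sigma(y,U_i)=0$ for all $i$.

**Lemma 2.4.** *Let $m\ge2$.*

(i) *A pair $(U,U')$ is balanced if and only if $U'=-U$.*

(ii) *If $\{x_{i,n}\}_n$ follows $(U_i,q_i)$ for each $i$, and $\sum_ix_{i,n}\to c$, then $(U_1,\dots,U_m)$ is balanced and $c\in\sum_i(q_i+V(U_i))$.*

(iii) *Let $(U_1,\dots,U_m)$ be balanced, let $c=\sum_iq_i$, and let $\{x_n\}$ follow $(U_1,q_1)$. Then for every $r\ge1$,*
$$d\Big(c-x_n,\ \sum_{i\ge2}T_r(U_i,q_i)\Big)\to0.$$

*Proof.* The pair $(U,-U)$ is clearly balanced. Suppose that $U'=(v_1,v_2,\dots)$ differs from $-U$, and complete both lists by zero vectors. Let $j$ be the first index with $y=u_j+v_j\ne0$. Then $y$ is orthogonal to $u_i$ and $v_i$ for $i<j$, and has a positive inner product with each nonzero vector among $u_j,v_j$. So both signs of $y$ are nonnegative and one is positive. This proves (i).

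In (ii), a vector $y$ violating Definition 2.3 would give $\langle y,\sum_ix_{i,n}\rangle\to+\infty$, which is impossible. If $y$ is orthogonal to every $V(U_i)$, then $\langle y,c\rangle=\sum_i\langle y,q_i\rangle$. Hence $c-\sum_iq_i\in\sum_iV(U_i)$.

For (iii) we replace $x_n$ by its projection onto $q_1+V(U_1)$, which changes it by $o(1)$. It suffices to show that $c-x_n$ lies eventually in the polyhedron $P=\sum_{i\ge2}T_r(U_i,q_i)$. Let $\langle y,\cdot\rangle\ge\beta$ be one of its defining inequalities. The function $\langle y,\cdot\rangle$ is bounded below on each summand, so $\sigma(y,U_i)\ge0$ for $i\ge2$. If $\sigma(y,U_1)=-1$, then $\langle y,c-x_n\rangle\to+\infty$. Otherwise all the signs vanish, because the family is balanced. In that case $\langle y,c-x_n\rangle=\sum_{i\ge2}\langle y,q_i\rangle$. This is the constant value of $\langle y,\cdot\rangle$ on $P$, and so it is at least $\beta$. □

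## 3. Asymptotic sums

From now on $A_1,\dots,A_m$ are nonempty closed subsets of $\mathbb R^k$, and $m\ge2$.

**Definition 3.1.** The *asymptotic sum* $S(A_1,\dots,A_m)$ is the union of the sets $\sum_iR(A_i;U_i)$ over all balanced families $(U_1,\dots,U_m)$.

By Lemma 2.4(i) and Proposition 2.2(i), for two sets we have
$$c\in S(A,B)\iff R(A;U)\cap R(c-B;U)\ne\emptyset\ \text{ for some chain }U.\tag{2}$$

We call a closed set $A$ *approximately piecewise polyhedral* if for each $\varepsilon>0$ there is a piecewise polyhedral set $P$ with $A\subseteq P\subseteq A+\mathbb B(0,\varepsilon)$. Equivalently, $A$ is a limit of piecewise polyhedral sets in the Hausdorff distance. *Approximately piecewise convex* sets are defined in the same way, with finite unions of closed convex sets.

**Proposition 3.2.** *One has*
$$\operatorname{cl}\sum_iA_i\subseteq S(A_1,\dots,A_m).$$
*Equality holds if all the sets are approximately piecewise convex, or if all but one are approximately piecewise polyhedral.*

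*Proof.* Let $a_{i,n}\in A_i$ and $\sum_ia_{i,n}\to c$. By Proposition 2.2(iv) we may assume that each $\{a_{i,n}\}_n$ follows a pair $(U_i,q_i)$. Lemma 2.4(ii) then gives $c\in S(A_1,\dots,A_m)$.

Conversely, let $c=\sum_iq_i$, with $q_i\in R(A_i;U_i)$ and a balanced family $(U_i)$. Assume first that all the sets are convex. If $c\notin\operatorname{cl}\sum_iA_i$, there is $y$ with
$$\langle y,c\rangle<\sum_i\inf_{A_i}\langle y,\cdot\rangle.$$
The infima are finite, so all the signs $\sigma(y,U_i)$ are nonnegative, and therefore zero. Hence $\langle y,q_i\rangle\ge\inf_{A_i}\langle y,\cdot\rangle$ for each $i$, a contradiction.

Assume next that $A_2,\dots,A_m$ are polyhedra. By Proposition 2.2(iii) there is $r$ with $T_r(U_i,q_i)\subseteq A_i$ for $i\ge2$. Applying Lemma 2.4(iii) to a sequence in $A_1$ that follows $(U_1,q_1)$, we get $c\in\operatorname{cl}\sum_iA_i$.

Both sides of the equality distribute over finite unions in each argument, so these two cases extend to finite unions. Finally, if $A_i\subseteq K_i\subseteq A_i+\mathbb B(0,\varepsilon)$ and equality holds for the $K_i$, then
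$$S(A_1,\dots,A_m)\subseteq S(K_1,\dots,K_m)\subseteq\Big(\operatorname{cl}\sum_iA_i\Big)+\mathbb B(0,m\varepsilon).$$
It remains to let $\varepsilon\to0$. □

For arbitrary closed sets the asymptotic sum has the following outer description.

**Theorem 3.3.** *The set $S(A_1,\dots,A_m)$ is the intersection of all sums $P_1+\dots+P_m$ in which $P_i\supseteq A_i$ is piecewise polyhedral.*

*Proof.* For such sets, Proposition 3.2 gives $S(A_1,\dots,A_m)\subseteq S(P_1,\dots,P_m)=\sum_iP_i$.

Conversely, let $c$ belong to all these sums. The sets
$$\Big\{(x_1,\dots,x_m)\in P_1\times\dots\times P_m:\ \sum_ix_i=c\Big\}$$
are nonempty, and their family is stable under finite intersections. So they all belong to an ultrafilter $\mathcal F$ on $(\mathbb R^k)^m$. Its image $\mathcal F_i$ under the $i$-th projection contains every piecewise polyhedral superset of $A_i$. By Proposition 2.2(iv), it also contains all the sets $W_r(U_i,q_i)$ for some pair $(U_i,q_i)$.

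Suppose that $A_i$ misses some $W_r(U_i,q_i)$. The complement of $\operatorname{int}W_r(U_i,q_i)$ is then a finite union of closed half-spaces containing $A_i$, and so it belongs to $\mathcal F_i$. But it is disjoint from $W_{r+1}(U_i,q_i)\in\mathcal F_i$. This contradiction shows that $q_i\in R(A_i;U_i)$.

For every $n$, the set of points with $\sum_ix_i=c$ and $x_i\in W_n(U_i,q_i)$ for all $i$ belongs to $\mathcal F$, and is therefore nonempty. Choose one such point for each $n$. By Lemma 2.4(ii), the family $(U_i)$ is balanced and $c\in\sum_iR(A_i;U_i)$. □

## 4. Closedness of sums

**Definition 4.1.** A closed set $A'\supseteq A$ is a *neutral enlargement* of $A$ if $R(A';U)=R(A;U)$ for every chain $U$ of positive order.

Every closed set is a neutral enlargement of itself. We can now state the main result.

**Theorem 4.2.** *For nonempty closed sets $A_1,\dots,A_m\subseteq\mathbb R^k$ the following are equivalent, where $I$ ranges over the subsets of $\{1,\dots,m\}$ with at least two elements.*

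(i) *For every $I$ and every balanced family $(U_i)_{i\in I}$ of chains of positive order,*
$$\sum_{i\in I}R(A_i;U_i)\subseteq\sum_{i\in I}A_i.$$

(ii) *For every $I$ and all neutral enlargements $A_i'$ of $A_i$, the sum $\sum_{i\in I}A_i'$ is closed.*

(iii) *For every $I$ and every $c\notin\sum_{i\in I}A_i$, there are piecewise polyhedral sets $P_i\supseteq A_i$ with $c\notin\sum_{i\in I}P_i$.*

*For two sets $A,B$, assertion (i) is condition (1). Thus (1) implies that $A+B$ is closed. If (1) fails, then either $A+B$ is not closed, or $A+B'$ is not closed for a neutral enlargement $B'$ obtained by adding to $B$ one sequence tending to infinity.*

*Proof.* Deleting the empty chains from a balanced family leaves a balanced family, and a single chain of positive order is never balanced. Since $R(A_i;\emptyset)=A_i$, it follows that (i) is equivalent to
$$S\big((A_i)_{i\in I}\big)=\sum_{i\in I}A_i\quad\text{for every }I.\tag{3}$$
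By Theorem 3.3, (3) is equivalent to (iii).

Assume (i). Passing to neutral enlargements leaves the left side of the inclusion in (i) unchanged and can only increase the right side. So (3) holds for the enlargements, and Proposition 3.2 gives (ii).

Now assume that (i) fails, say for $I=\{1,\dots,l\}$. There are a balanced family $(U_i)$ of chains of positive order and points $q_i\in R(A_i;U_i)$ with
$$c=\sum_{i\le l}q_i\notin\sum_{i\le l}A_i.$$
If the latter sum is not closed, then (ii) fails. Otherwise its distance $\delta$ from $c$ is positive. We shall construct points $z_{i,n}\in W_n(U_i,q_i)$, for $2\le i\le l$ and $n\ge1$, such that the sets $A_i^n=A_i\cup\{z_{i,1},\dots,z_{i,n}\}$ satisfy
$$d(c,\,A_1+A_2^n+\dots+A_l^n)=2^{-n}\delta.\tag{4}$$

This holds for $n=0$ with $A_i^0=A_i$. Suppose that it holds for $n-1$. By Lemma 2.4(iii) there are $a_1\in A_1$ and $x_i\in T_n(U_i,q_i)$, $2\le i\le l$, with
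$$\Big\|c-a_1-\sum_{i=2}^lx_i\Big\|<2^{-n}\delta.$$
Choose also $a_i\in A_i\cap W_n(U_i,q_i)$ for $2\le i\le l$. For $t\in[0,1]$ put $z_i(t)=(1-t)a_i+tx_i$, which belongs to $W_n(U_i,q_i)$ by convexity, and define
$$\varphi(t)=d\Big(c,\ A_1+\sum_{i=2}^l\big(A_i^{n-1}\cup\{z_i(t)\}\big)\Big).$$
The function $\varphi$ is the minimum of finitely many Lipschitz functions, one for each choice of the summands in which $z_i(t)$ is used. Moreover $\varphi(0)=2^{-(n-1)}\delta$ and $\varphi(1)<2^{-n}\delta$. Hence $\varphi(t)=2^{-n}\delta$ for some $t$, and the points $z_{i,n}=z_i(t)$ satisfy (4).

Set $A_1'=A_1$ and $A_i'=\bigcup_nA_i^n$ for $2\le i\le l$. The sequence $\{z_{i,n}\}_n$ follows $(U_i,q_i)$, so it tends to infinity and $A_i'$ is closed. By Proposition 2.2(ii), its only asymptotic chain of positive order is $U_i$. Its only flat along this chain is $q_i+V(U_i)\subseteq R(A_i;U_i)$. Thus $A_i'$ is a neutral enlargement.

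By (4), $c$ lies in the closure of $\sum_{i\le l}A_i'$. Each point of this sum belongs to one of the sums in (4), and none of those contains $c$. Hence $\sum_{i\le l}A_i'$ is not closed, and (ii) fails. The statements about two sets follow from this construction and Lemma 2.4(i). □

In particular, every sufficient condition for the closedness of $A+B$ that is inherited by neutral enlargements implies (1).

The theorem also contains Debreu's criterion, which assumes that vectors $v_i\in R'(A_i)$ can sum to zero only if all of them vanish. Indeed, the first vectors of a balanced family cannot lie in an open half-space through the origin, so zero is a convex combination of them. Under Debreu's assumption, assertion (i) is therefore void.

We turn to conditions that are verified on each of two sets separately.

**Definition 4.3.** Let $A$ be closed and let $U$ have positive order. We say that, along $U$, the set $A$ is

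- *closed* if it meets $q+V(U)$ for every $q\in R(A;U)$;
- *recurrent* if it meets all the tails $T_r(U,q)$ for every $q\in R(A;U)$;
- *absorbing* if it contains some tail $T_r(U,q)$ for every $q\in R(A;U)$;
- *strongly closed* if it contains $R(A;U)$.

Following [2] and [3], we say that $A$ is *retractive* in the unit direction $u$ if, for every $\rho>0$ and every sequence $\{a_n\}\subseteq A$ with $\|a_n\|\to\infty$ and $a_n/\|a_n\|\to u$, one has $a_n-\rho u\in A$ for large $n$. A closed set is *asymptotically linear* if it is retractive in every direction.

Each of the four listed properties implies the preceding one, and polyhedra are absorbing by Proposition 2.2(iii). Recurrence means that some sequence in $A\cap(q+V(U))$ follows $(U,q)$. Absorption means that every sequence in $q+V(U)$ following $(U,q)$ lies eventually in $A$. Hence all the properties in Definition 4.3 are invariant under translation.

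The next lemma shows that retractivity shortens chains.

**Lemma 4.4.** *Let $U$ have order $p\ge1$, let $A$ be closed and retractive in the direction $u_1$, and let $q\in R(A;U)\cap V(U)^\perp$. For all sufficiently large $\lambda$ one has $q+\lambda u_1\in A$ if $p=1$, and $q\in R(A;U_\lambda)$ if $p\ge2$, where*
$$U_\lambda=\Big(\frac{\lambda u_1+u_2}{\sqrt{1+\lambda^2}},u_3,\dots,u_p\Big).$$

*Proof.* Write $u=u_1$. There is $\lambda_0>0$ such that $x-u\in A$ whenever $x\in A\cap N$, where
$$N=\{x:\langle x,u\rangle\ge\lambda_0(1+\|x-\langle x,u\rangle u\|)\}.$$
Otherwise, letting $\lambda_0\to\infty$, we would obtain a sequence contradicting retractivity. Note that $N+\mathbb R_+u\subseteq N$.

Let $\{a_n\}\subseteq A$ follow $(U,q)$. We claim that if $y_n=a_n-s_nu\in N$ and $s_n\to\infty$, then $d(y_n,A)\to0$ along a subsequence. Write $s_n=l_n+\rho_n$ with $l_n$ an integer and $\rho_n\in[1,2)$. We may assume that $\rho_n\to\rho$. For large $n$ we have $a_n-\rho u\in A$, and for $0\le j<l_n$,
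$$a_n-(\rho+j)u=y_n+(\rho_n-\rho+l_n-j)u\in N.$$
Induction on $j$ gives $y_n+(\rho_n-\rho)u\in A$, which proves the claim.

If $p=1$, take $\lambda>\lambda_0(1+\|q\|)$ and $y_n=\pi_Ua_n+\lambda u$. The claim applies for large $n$, and $y_n\to q+\lambda u$. So this limit belongs to $A$.

If $p\ge2$, take $\lambda>\lambda_0$, put $\tau_n=\langle a_n,u_2\rangle$ and $s_n=\langle a_n,u\rangle-\lambda\tau_n$. Then $s_n\to\infty$ and
$$y_n=a_n-s_nu=\tau_n(\lambda u_1+u_2)+\sum_{i\ge3}\langle a_n,u_i\rangle u_i+\pi_Ua_n.$$
This sequence lies eventually in $N$ and follows $(U_\lambda,q)$. By the claim, a sequence in $A$ follows the same pair. □

**Corollary 4.5.** *Let $A$ and $B$ be nonempty closed sets. Assume that every common asymptotic chain $U$ of $A$ and $-B$ of positive order satisfies at least one of the following conditions.*

(a) *Along $U$, one of the sets $A,-B$ is closed and the other is strongly closed.*

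(b) *Along $U$, one of them is recurrent and the other is absorbing.*

(c) *Both are retractive in the direction $u_1$.*

*Then (1) holds. Consequently $A+B$ is closed, and remains so under neutral enlargements.*

*Proof.* Let $c\in S(A,B)$ and $D=c-B$. By (2), there is a chain $U$ with $R(A;U)\cap R(D;U)\ne\emptyset$. Take one of least order, and a point $q\perp V(U)$ in this intersection.

Suppose that the order is positive. Under (a) or (b), the sets $A$ and $D$ have a common point in $q+V(U)$, so the empty chain would do. Under (c), Lemma 4.4, applied with the same large $\lambda$ to $A$ and $D$, yields a shorter chain. Both conclusions contradict minimality. Hence $U$ is empty, $A\cap D\ne\emptyset$, and $c\in A+B$. □

Condition (c) covers the sum of two asymptotically linear sets. The three alternatives may also be mixed from one chain to another.

To compare with [9], we recall its terminology. A unit direction $u\in R'(A)$ is *isolated* if $A\cap(\mathbb R_+u+\mathbb B(0,r))$ is bounded for all $r$. Consider sequences $\{a_n\}\subseteq A$ with $a_n/\|a_n\|\to u$. The set $A$ is *strongly closed in direction $u$* if, for every such sequence and all $t_n\to\infty$, all cluster points of $a_n-t_nu$ lie in $A$. It is *closed in direction $u$* if $u$ is isolated, or if for every such sequence there are $t_n\to\infty$ for which some cluster point lies in $A$.

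**Corollary 4.6.** *Let the nonempty closed sets $A,B$ satisfy the hypotheses of Theorem 5.2 in [9]. That is, for each unit vector $u\in R'(A)\cap R'(-B)$:*

(i) *$u$ is isolated for $A$ or for $-B$, or one of these sets is closed and the other strongly closed in direction $u$;*

(ii) *$R^\nu(A;u)\cap R^\nu(-B;u)=\{0\}$.*

*Then every common asymptotic chain of $A$ and $-B$ of positive order has order one and satisfies (a). In particular, (1) holds.*

*Proof.* Hypothesis (ii) and Proposition 2.2(v) exclude common chains of order at least two. If $(u)$ is a common chain, then $u$ is isolated for neither set.

Let a sequence $\{a_n\}$ in one of the sets follow $((u),q)$. Every cluster point of $a_n-t_nu$ lies in $q+\mathbb Ru$. Conversely, $q+\lambda u$ is the limit obtained with $t_n=\langle a_n-q,u\rangle-\lambda$. Thus closedness and strong closedness in direction $u$ imply the corresponding properties along $(u)$. □

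The following examples show that the improvement is strict and that all orders up to $k$ are needed.

**Example 4.7.** Let $k\ge3$, let $e_1,\dots,e_k$ be the standard basis, and put $\gamma(n)=(n^k,n^{k-1},\dots,n)$. With $n\ge1$, define
$$A=\{\gamma(n)\},\qquad D=\{\gamma(n)-2ne_k\},\qquad D'=\{\gamma(n)+e_k/(n+1)\}.$$
Each set has exactly one asymptotic chain of positive order. It is $(e_1,\dots,e_k)$ for $A$ and $D'$, and $(e_1,\dots,e_{k-1},-e_k)$ for $D$. Hence (1) holds for $A$ and $-D$, and $A-D$ is closed. On the other hand, zero is a limit point of $A-D'$ that does not belong to it. The chains of $D$ and $D'$ differ only in their last vector. The theorem of [9] does not apply to $A-D$, because $e_2\in R^\nu(A;e_1)\cap R^\nu(D;e_1)$.

**Example 4.8.** In $\mathbb R^3$, with $n\ge1$, let
$$A=\{(n^2,n,0)\}\cup\{(n^2,n,1/n)\},$$
$$D=\{(x,y,0):x\ge y\ge0\}\cup\{(n^2,n,-1/n)\}.$$
The only common chain of positive order is $(e_1,e_2)$, and both sets have the single flat $\mathbb R^2\times\{0\}$ along it. The set $A$ is recurrent and $D$ is absorbing along this chain, so $A-D$ is closed. Neither set is convex or asymptotically linear, and hypothesis (ii) of Corollary 4.6 fails.

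Neither half of condition (b) can be weakened, in the following sense. For convex sets, equivalences related to (i) appear in [10] and [12].

**Proposition 4.9.** *Let $A$ be nonempty and closed, and consider only chains of positive order.*

(i) *$A+P$ is closed for every polyhedron $P$ if and only if $A$ is recurrent along every chain.*

(ii) *$A+B$ is closed for every closed set $B$ that is recurrent along every chain if and only if $A$ is absorbing along every chain.*

*Proof.* Sufficiency follows in both cases from Corollary 4.5. Let $q\in R(A;U)$. Then $0\in\operatorname{cl}(A-T_r(U,q))$ for every $r$. If sums with polyhedra are closed, $A$ therefore meets every tail. This proves (i).

For necessity in (ii), polyhedra are recurrent, so $A$ is recurrent by (i). Suppose that $q\in R(A;U)$ and that $A$ contains no tail $T_n(U,q)$. Each of these convex sets meets both $A$ and its complement. So it contains a point $z_n\notin A$ with $d(z_n,A)\le1/n$. The closed set $Z=\{z_n\}$ is recurrent along every chain, because it lies in its only asymptotic flat of positive dimension. The same holds for $-Z$. But $0\in\operatorname{cl}(A-Z)\setminus(A-Z)$, a contradiction. □

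## 5. Necessity for a single sum

We now ask when the closedness of $A+B$, without any enlargement, already implies (1).

**Corollary 5.1.** *Let $A$ and $B$ be nonempty closed sets. Assume that both are approximately piecewise convex, or that one is approximately piecewise polyhedral. Then $A+B$ is closed if and only if (1) holds.*

*Proof.* Condition (1) says that $S(A,B)=A+B$, and Proposition 3.2 gives $S(A,B)=\operatorname{cl}(A+B)$. □

Thus every sufficient condition for the closedness of a sum of two closed convex sets in $\mathbb R^k$ implies (1). Some assumption on the sets is needed in Corollary 5.1.

**Example 5.2.** Let $A=\{(n^2,n):n\ge2\}$ and $D=\{(n^3,n):n\ge2\}$. The set $A-D\subseteq\mathbb Z^2$ is closed. For $U=(e_1,e_2)$ we have $R(A;U)=R(D;U)=\mathbb R^2$, so (1) fails for $A$ and $-D$. Adding the points $(n^2,n+1/n)$, $n\ge2$, to $D$ is a neutral enlargement that destroys closedness, in agreement with Theorem 4.2.

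The last theorem shows that the polyhedral assumption in Corollary 5.1 is exactly the right one when the second set is arbitrary.

**Theorem 5.3.** *For a nonempty closed set $A\subseteq\mathbb R^k$ the following are equivalent.*

(i) *For every nonempty closed set $B$, the sum $A+B$ is closed if and only if (1) holds.*

(ii) *$\operatorname{cl}(A+B)=S(A,B)$ for every nonempty closed set $B$.*

(iii) *$A$ is approximately piecewise polyhedral.*

*Proof.* Proposition 3.2 shows that (iii) implies (ii), and (ii) clearly implies (i). Suppose that (iii) fails for some $\varepsilon>0$. We shall construct a closed set $B$ for which $A+B$ is closed and (1) fails.

The closed set $D=\{x:d(x,A)\ge\varepsilon\}$ is nonempty, since otherwise $P=\mathbb R^k$ would approximate $A$. Let $P\supseteq A$ and $Q\supseteq-D$ be piecewise polyhedral. If $0\notin P+Q$, then $P\cap D=\emptyset$ and $P\subseteq A+\mathbb B(0,\varepsilon)$, contrary to the choice of $\varepsilon$. Hence $0\in S(A,-D)$ by Theorem 3.3. By (2), there are a chain $U$ and a point
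$$q\in R(A;U)\cap R(D;U).$$
The order of $U$ is positive because $A\cap D=\emptyset$.

Let $\{w_n\}\subseteq D$ follow $(U,q)$, and put
$$g_n(x)=\min\{d(x+w_n,A),\varepsilon\},\qquad \delta_n=\frac{\varepsilon}{n+1}.$$
The functions $g_n$ are uniformly bounded and 1-Lipschitz. By the Arzelà–Ascoli theorem, we may replace $\{w_n\}$ by a subsequence so that, for some continuous function $g$,
$$|g_n-g|\le\delta_n\quad\text{on }\mathbb B(0,n).\tag{5}$$
Define $B=-\bigcup_n\mathbb B(w_n,\delta_n)$. This set is closed because $\|w_n\|\to\infty$. Since $A$ is closed and $\delta_n<\varepsilon$,
$$A+B=\bigcup_n\{x:g_n(x)\le\delta_n\}.\tag{6}$$
By (5), this union contains every zero of $g$.

Let $x_j\to x$ with $g_{n_j}(x_j)\le\delta_{n_j}$. If some index occurs infinitely often among the $n_j$, then $x$ belongs to the corresponding closed set in (6). Otherwise $n_j\to\infty$, and (5) gives $g(x)=0$. In both cases $x\in A+B$, so $A+B$ is closed.

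Finally, $g_n(0)=\varepsilon>\delta_n$ for all $n$, so $0\notin A+B$. But $-w_n\in B$, whence
$$0=q+(-q)\in R(A;U)+R(B;-U).$$
Thus (1) fails, and so does (i). □

When $A$ is convex, the set $P$ in the definition of (iii) may be replaced by its closed convex hull, which is a polyhedron ([15], Theorem 19.6). Assertion (iii) then becomes the polyhedral approximability studied by Ney and Robinson [13].
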